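\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\E}{\mathcal E}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H^1}
\newcommand{\pa}{\partial}
\newcommand{\e}{\varepsilon}
\newcommand{\dhex}{{\rm d}_{\rm hex}}
\DeclareMathOperator{\sys}{sys}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Val}{Val}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
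\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Isoperimetric tilings of flat tori]{On the perimeter and the defects of isoperimetric tilings of flat tori}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hales' honeycomb theorem identifies the shortest partition of a flat torus into $N$ chambers of unit area when the torus can be tiled by regular hexagons. We treat every $N$ and every flat torus, with constants that depend only on a bound for the aspect ratio. The least perimeter is determined up to a bounded error: it equals $12^{1/4}N$ plus an explicit arithmetic term, which need not be bounded. In every minimizer, all but a bounded number of chambers are connected and have six edges. For $N$ large a minimizer has either no isolated dislocations or exactly two, and on the hexagonal torus the second case occurs for a set of $N$ of density one. The proof starts from the form of Hales' inequality due to Caroccia, DeMason and Maggi, and derives from it the elastic energy of a foam with an error of order one.
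\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Overview}
A flat torus can be tiled by $N$ regular hexagons only for special shapes and special values of $N$. In all other cases its shortest partition into $N$ equal areas has to depart from the honeycomb, and one would like to know by how much and in which way.

Quantitative forms of Hales' theorem \cite{hales}, such as the one proved by Caroccia, DeMason and Maggi \cite{CDM}, bound the number of non-hexagonal chambers by the excess of perimeter over the honeycomb. This excess also contains the elastic energy stored in slightly deformed hexagons, and it can be unbounded along a sequence of minimizers. In this paper we compute the elastic energy up to a bounded error and subtract it. For tori of bounded aspect ratio we obtain {\it a formula for the least perimeter with an error of order one} (Theorem \ref{thm main}), and we show that {\it the number of non-hexagonal chambers of a minimizer is bounded independently of $N$} (Theorem \ref{thm structure}). No assumption is made on the connectedness or the convexity of the chambers.

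\subsection{Isoperimetric tilings and Hales' theorem}
Let $T=\CC/\Lambda$ be a flat torus whose area is an integer $N\ge2$, and let $\sys(T)$ be the length of its shortest closed geodesic. Throughout the paper we fix $\theta>0$ and assume that
\begin{equation}\label{aspect}
\sys(T)\ge\theta\sqrt N\,.
\end{equation}
Any given shape of torus, rescaled to have area $N$, satisfies \eqref{aspect} with $\theta$ independent of $N$.

A {\bf tiling} of $T$ is a family $\E=\{\E(h)\}_{h=1}^N$ of disjoint open sets of unit area, the {\bf chambers}, such that the complement $\pa\E$ of their union is a finite graph with piecewise $C^1$ edges. The connected components of the chambers are the {\bf cells}, and the {\bf perimeter} is $P(\E)=\HH(\pa\E)$. We set
\[
\psi(T)=\min\big\{P(\E):\E\mbox{ is a tiling of }T\big\}\,,
\]
and call the minimizers {\bf isoperimetric tilings}. They exist, they minimize also among partitions into sets of finite perimeter, and their boundaries consist of finitely many circular arcs or segments meeting in threes at $120$ degrees; see \cite{almgren,morgan} and \cite[Part IV]{maggi}.

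We write
\[
p=12^{1/4}\,,\qquad s=\frac p3\,,\qquad\zeta=e^{i\pi/3}\,,\qquad\LL=\frac{2i}p\,\ZZ[\zeta]\,.
\]
The regular hexagon $H$ with vertices $s\zeta^j$ has unit area and perimeter $2p$. Its translates by the lattice $\LL$ form the {\bf honeycomb}. Hales \cite{hales} proved that $\psi(T)\ge pN$, with equality only for tilings by regular hexagons. On the tori that carry such a tiling, a sharp stability estimate was obtained by Caroccia and Maggi \cite{CM}. Periodic tilings with two tiles per period, on an arbitrary lattice, are classified in \cite{NNP}.

For clusters of $N$ unit areas in the plane, it is conjectured in \cite{CDM} that minimizers locally coincide with honeycombs when $N$ is large. It is proved there that clusters of perimeter $pN+O(\sqrt N)$ have $O(\sqrt N)$ non-hexagonal chambers, under hypotheses that include a lower bound on the area of the cells with at most six edges. We study the periodic counterpart of this question.

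\subsection{Strained honeycombs and main results}
Write a real-linear map $A:\CC\to\CC$ as $Az=A_+z+A_-\bar z$, and say that $A$ is {\bf admissible} if $A(\Lambda)\subset\LL$. If $\det A>0$, the preimage of the honeycomb under an admissible $A$ divides $T$ into $N\det A$ hexagons, whose shear is measured by $|A_-|$. The number of hexagons is wrong by the integer
\[
q(A)=N-N\det A\,.
\]
We define
\begin{equation}\label{def Phi}
W(A)=\frac p2\,N|A_-|^2+2\gamma\log\big(1+|q(A)|\big)\,,\qquad\gamma=\frac1{2\pi p}\,,
\end{equation}
and let $\Phi(T)$ be the minimum of $W$ over the discrete set of admissible maps. Finally, $\dhex(E)$ is the infimum of $|E\Delta H'|$ over the regular hexagons $H'$ of unit area.

\begin{theorem}[Least perimeter and low-energy tilings]\label{thm main}
There is $C=C(\theta)$ such that, for every flat torus $T$ of area $N$ satisfying \eqref{aspect},
\begin{equation}\label{main formula}
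\big|\psi(T)-pN-\Phi(T)\big|\le C\,.
\end{equation}
Moreover, for every $\e>0$ there is $C_\e=C(\theta,\e)$ such that every tiling with $P(\E)\le\psi(T)+M$ satisfies
\begin{equation}\label{main count}
\#\big\{h:\dhex(\E(h))>\e\big\}\le C_\e\,(1+M)\,.
\end{equation}
\end{theorem}

The logarithm in \eqref{def Phi} is the cost of inserting or removing a row of $|q(A)|$ chambers, which ends in two dislocations. To define these, consider a closed chain of adjacent six-sided cells, and copy it step by step in the honeycomb. The last hexagon of the copy is the image of the first under a symmetry of the honeycomb that matches their labelled edges. If this symmetry is the translation by $b\in\LL$, then $b$ is the {\bf Burgers vector} of the chain; it is defined up to multiplication by powers of $\zeta$. A {\bf dislocation} is a region surrounded by a chain with $b\ne0$.

\begin{theorem}[Structure of isoperimetric tilings]\label{thm structure}
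There is $C=C(\theta)$ with the following property. If $T$ satisfies \eqref{aspect}, $N\ge C$, and $\E$ is an isoperimetric tiling of $T$, then there are at most $C$ disjoint disks, of radius at most $C$, such that:
\begin{enumerate}
\item[(i)] every cell that is not contained in one of the disks is a whole chamber and has exactly six edges;
\item[(ii)] the chain running along the boundary of each disk has a Burgers vector; either all these vectors vanish, or exactly two do not, and then both have the minimal length $2/p$;
\item[(iii)] if $\ell(\E)$ is zero in the first case of {\rm (ii)}, and is the distance between the centers of the two disks in the second, then there is an admissible $A$ with
\[
W(A)\le\Phi(T)+C\,,\qquad\frac1C\le\frac{1+\ell(\E)}{1+|q(A)|}\le C\,.
\]
\end{enumerate}
\end{theorem}

In particular, for every $N$, all but $C(\theta)$ chambers of an isoperimetric tiling are connected and six-sided. On the hexagonal torus the results take a very explicit form.

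\begin{corollary}[The hexagonal torus]\label{cor hex}
Let $T_N=\CC/\sqrt N\,\LL$, and let
\[
\Delta(N)=\min\big\{|3N-(j^2+jk+k^2)|:j,k\in\ZZ\big\}\,.
\]
Then, with absolute constants,
\[
\psi(T_N)=12^{1/4}N+\frac{\log\big(1+\Delta(N)\big)}{12^{1/4}\,\pi}+O(1)\,.
\]
If $\Delta(N)$ is large enough, every isoperimetric tiling of $T_N$ has exactly two dislocations in the sense of Theorem \ref{thm structure}, at a distance comparable to $\Delta(N)$. For each $K$, the integers $N$ with $\Delta(N)\ge K$ have density one.
\end{corollary}

\begin{remark}[Sharpness]
By Corollary \ref{cor hex}, the term $\Phi(T)$ cannot be dropped from \eqref{main formula}, and the disks cannot be dropped from Theorem \ref{thm structure}. The corollary also shows that an estimate of the number of defects by $P(\E)-pN$ does not yield a bound independent of $N$. That arithmetic can force defects on a flat torus was also observed, for the planar Wigner crystal, by Muratov and Simon \cite{MS}.
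\end{remark}

\begin{remark}[Connection with the planar problem]
Heppes and Morgan \cite[Conjecture 3.1 and Remark 3.2]{HM} conjectured that the honeycomb is the only minimizing partition of the whole plane into equal areas. They named a dislocation as a possible counterexample, crediting Weaire with the topological obstruction to removing it. Corollary \ref{cor hex} shows that dislocations occur in true minimizers, arbitrarily far from each other. We do not claim a counterexample in the plane, because we do not exclude that a chamber is split between distant disks. Nor do we treat planar clusters with a free boundary.
\end{remark}

\subsection{Hales' hexagonal inequality and strategy of proof}
A {\bf curvilinear $k$-gon} $F$ is a closed Lipschitz curve in the plane, possibly not injective, divided into $k\ge2$ consecutive edges. Let $L(F)$ be its length and $|F|$ its oriented area. Let $x_e$ be the oriented area between an edge $e$ and its chord, and let $[x_e]$ be its truncation to $[-1/2,1/2]$. The following is \cite[Theorem 5.1]{CDM}, a refinement of \cite[Theorem 4]{hales}.

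\begin{theoremA}
There are $c_1,c_2>0$ with the following property. Let $F$ be a curvilinear $k$-gon with $|F|>0$, and with $|F|\ge1/100$ if $k\le5$. Then its {\bf deficit}
\[
D(F)=L(F)+c_1(k-6)+p\sum_e[x_e]-2p\min\{1,|F|\}
\]
satisfies $D(F)\ge c_2|k-6|$, and $D(F)=0$ only if $F$ is a regular hexagon of unit area, divided into its six sides.
\end{theoremA}

Theorem \ref{thm main} follows from two matching bounds, both stated under \eqref{aspect}.

\begin{theorem}[Lower bound]\label{thm lower}
Every tiling of $T$ satisfies, for every $\e>0$,
\[
P(\E)\ge pN+\Phi(T)+\frac1{C_\e}\,\#\big\{h:\dhex(\E(h))>\e\big\}-C\,.
\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm upper}
There is a tiling of $T$ with $P(\E)\le pN+\Phi(T)+C$.
\end{theorem}

For the lower bound we first erase edges, as in \cite[Remark 2.7]{hales}, until Theorem A applies to all the remaining faces. The weak area hypothesis of Theorem A lets us keep a fixed fraction of the erased length in the estimate. We then measure the disorder of the tiling by a number $n$ whose main part is $\sum_F\min\{D(F),D(F)^{3/2}\}$. This number counts the defects, but it stays bounded on the elastic field of a dislocation, whose strain decays like $1/r$.

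Next we construct a strain field whose circulations lie in $\LL$, and test it against a stress field that is smooth at scale $n^C$. At that scale all nonlinear errors are bounded. The result is the sharp elastic energy, with a gain $n/C$ and a loss $C\log^2n$, and the gain absorbs the loss.

Several ideas come from elsewhere. The response of the hexagonal foam to shear was computed by Princen \cite{princen}, and the field in Section \ref{section upper} is the classical edge dislocation of incompressible elasticity. Strain fields with quantized curl are the basic objects of \cite{LM,LL}. Logarithmic expansions for dislocation energies are proved in \cite{CL,DGP} for continuum models, and a minimizing screw dislocation in a lattice model is constructed in \cite{HO}. Our merging of dislocations is related to the ball construction of Jerrard \cite{jerrard} and Sandier \cite{sandier}. We combine it with a decomposition of the interaction into positive definite kernels of finite range, in the spirit of \cite{FL}.

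\subsection{Organization of the paper}
In Section \ref{section main} we deduce Theorem \ref{thm main} and Corollary \ref{cor hex} from the other statements. Section \ref{section hexagon} studies the deficit near the regular hexagon. The lower bound is proved in Sections \ref{section one} and \ref{section two}, the upper bound in Section \ref{section upper}, and Theorem \ref{thm structure} in Section \ref{section minimizers}.

\section{From the two bounds to the main theorem}\label{section main}

The letter $C$ denotes constants that depend only on $\theta$. Theorems \ref{thm lower} and \ref{thm upper} are trivial for bounded $N$, so we always assume that $N$ is large in terms of $\theta$. By \eqref{aspect} the rescaled tori $T/\sqrt N$ range in a compact family. Hence $T$ has diameter at most $C\sqrt N$, and the scale-invariant Sobolev and Calder\'on--Zygmund inequalities hold on $T$ with uniform constants.

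\begin{lemma}\label{lemma Phi}
{\rm (i)} $\Phi(T)\le\gamma\log N+C$.

{\rm (ii)} Let $z,z'\in\CC$, $t\ge1$ and $C_0\ge1$ satisfy
\[
N|z-z'|\le C_0t\,,\qquad\frac p2N|z|^2+2\gamma\log t\le\Phi(T)+C_0\,.
\]
Then $N|z'|^2\le N|z|^2+C(\theta,C_0)$.
\end{lemma}

\begin{proof}
Let $A$ send each vector of a reduced basis of $\Lambda$ to a nearest point of $\LL$. Then $|A-I|\le C/\sqrt N$, so that $N|A_-|^2\le C$ and $|q(A)|\le C\sqrt N$. This proves (i).

For (ii), set $x=\sqrt N|z|$ and $y=t/\sqrt N$. By (i), $\frac p2x^2+2\gamma\log y$ is bounded above, and hence so is $(1+x)y$. It remains to note that $N|z'|^2\le(x+C_0y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Theorems \ref{thm lower} and \ref{thm upper} give \eqref{main formula}. Inserting $P(\E)\le pN+\Phi(T)+C+M$ in Theorem \ref{thm lower} gives \eqref{main count}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor hex}]
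Identify both lattices with $\ZZ[\zeta]$ by complex multiplications. An admissible $A$ becomes a map $z\mapsto\alpha z+\alpha'\bar z$ of $\ZZ[\zeta]$ into itself, with
\[
N|A_-|^2=|\alpha'|^2\,,\qquad q(A)=N-|\alpha|^2+|\alpha'|^2\,.
\]
Testing at $z=1$ and $z=\zeta$, we see that admissibility means $i\sqrt3\,\alpha\in\ZZ[\zeta]$ and $\alpha+\alpha'\in\ZZ[\zeta]$. Thus $3|\alpha|^2$ ranges over $S=\{j^2+jk+k^2\}$, and for each $\alpha$ one can take $|\alpha'|\le1$. This gives $\Phi(T_N)\le2\gamma\log(1+\Delta(N))+C$.

Conversely, $1+\Delta(N)\le3(1+|q(A)|)(1+|\alpha'|^2)$ for every admissible $A$, so that
\[
W(A)\ge2\gamma\log\big(1+\Delta(N)\big)+\Big(\frac p2-2\gamma\Big)|\alpha'|^2-C\,.
\]
As $p/2>2\gamma$, the formula for $\psi(T_N)$ follows from \eqref{main formula}. We also see that $W(A)\le\Phi(T_N)+C$ forces $|\alpha'|\le C$, and then $1+|q(A)|$ is comparable to $1+\Delta(N)$. The claim on dislocations follows from Theorem \ref{thm structure}.

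Finally, every prime congruent to $2$ modulo $3$ divides each nonzero element of $S$ to an even power, and the reciprocals of these primes have infinite sum. Hence $S$ has density zero, and so has $\{N:\Delta(N)<K\}$.
\end{proof}

We close this section with some notation. We fix a smooth radial probability density $\chi$ with compact support in the unit disk. For a function $h$ on $T$ we set
\[
h^\sharp(x)=\sup_{B(x,3)}|h|\,,\qquad\|h\|_*=\|h^\sharp\|_{L^3}+\|(\nabla h)^\sharp\|_{L^{3/2}}\,.
\]
The norm $\|h^\sharp\|_{L^r}$ is comparable to the $\ell^r$ norm of the suprema of $|h|$ over the sets of a unit-size grid. So it controls $\|h^\sharp\|_{L^{r'}}$ for $r'\ge r$, and the radius $3$ is immaterial.

A complex $1$-form $\beta=f\,dz+g\,d\bar z$ is identified with a field of real-linear maps of $\CC$. Then
\begin{equation}\label{forms}
\det\beta=|f|^2-|g|^2\,,\qquad d\beta=2i\,(\bar\pa f-\pa g)\,,
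\end{equation}
where $2$-forms are identified with their densities. For $x\in T$ and $v\in\CC$, with $v\times\xi=\Im(\bar v\xi)$, we define the real $1$-form
\begin{equation}\label{tube}
\tau_{x,v}(z)[\xi]=(v\times\xi)\int_0^1\chi(z-x-tv)\,dt\,.
\end{equation}
It satisfies $d\tau_{x,v}=\chi(\cdot-x)-\chi(\cdot-x-v)$, and its mean is $(v\times\cdot)/N$. Its integral along a loop that avoids the unit disks around $x$ and $x+v$ is an intersection number, hence an integer.

\section{The deficit of an almost regular hexagon}\label{section hexagon}

Let $F$ be a curvilinear hexagon with all $|x_e|\le1/2$. Let $\Pi$ be the polygon formed by its chords, with perimeter $P(\Pi)$ and oriented area $|\Pi|\ge0$, and set $B=L(F)-P(\Pi)$. Since $\sum_ex_e=|F|-|\Pi|$, we have the identity
\begin{equation}\label{identity}
D(F)=B+p\,\big||F|-1\big|+\Big(P(\Pi)-2p\sqrt{|\Pi|}\Big)-p\Big(\sqrt{|\Pi|}-1\Big)^2\,.
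\end{equation}
We expand the vertices of $\Pi$ as
\[
z_j=s\sum_{m=0}^5a_m\zeta^{jm}\,,\qquad\mbox{and set}\quad a'=(a_2,a_3,a_4,a_5)\,.
\]
Here $a_5$ is the affine shear, while $a_3$ moves the even and the odd vertices in opposite directions.

\begin{lemma}\label{lemma expansion}
If $a_1>0$ and $\epsilon=|a_1-1|+|a'|$ is small, then
\[
P(\Pi)-2p\sqrt{|\Pi|}=p\Big(|a_5|^2+\tfrac12|2a_3+\bar a_5|^2+\tfrac12|a_2|^2+|a_4|^2+3(\Re a_4)^2\Big)+O(\epsilon|a'|^2)\,.
\]
\end{lemma}

\begin{proof}
By scaling we may take $a_1=1$. The area is
\begin{equation}\label{area}
|\Pi|=\tfrac12\sum_j\Im(\bar z_jz_{j+1})=|a_1|^2+|a_2|^2-|a_4|^2-|a_5|^2\,.
\end{equation}
The sides have length $s|1+\epsilon_j|$, where
\[
\epsilon_j=\sum_{m=2}^5t_m\zeta^{j(m-1)}\,,\qquad t_m=a_m\frac{\zeta^m-1}{\zeta-1}\,.
\]
As $\sum_j\epsilon_j=0$, we get $P(\Pi)=2p+\frac p6\sum_j(\Im\epsilon_j)^2+O(|a'|^3)$. By orthogonality,
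\[
\frac16\sum_j(\Im\epsilon_j)^2=\frac12|t_2|^2+\frac12|t_3-\bar t_5|^2+(\Im t_4)^2\,.
\]
We conclude since $|t_2|^2=3|a_2|^2$, $t_4=i\sqrt3\,a_4$ and $|t_3-\bar t_5|=|2a_3+\bar a_5|$.
\end{proof}

\begin{lemma}\label{lemma good}
There is $\eta>0$ with the following property. If $F$ is a curvilinear $k$-gon with $|F|>0$, with $|F|\ge1/100$ if $k\le6$, and with $D=D(F)\le\eta$, then $k=6$ and
\begin{gather}
B+\big||F|-1\big|+(|a_1|-1)^2+|a'|^2\le CD\,,\label{coercive}\\
p\,|a_5|^2\le D+CD^{3/2}\,.\label{sharp}
\end{gather}
Moreover there is a regular hexagon $H_F$ of unit area such that each edge of $F$ is uniformly within $C\sqrt D$ of the corresponding side of $H_F$, both being run at constant speed.
\end{lemma}

\begin{proof}
If $\eta<c_2$, then $k=6$. Consider a sequence of such hexagons with $D\to0$, and parametrize each edge at constant speed on a sixth of the circle. The lengths are bounded, so after translations a subsequence converges uniformly. Oriented areas pass to the limit and length is lower semicontinuous. By Theorem A the limit is a regular hexagon of unit area, and the lengths of the edges converge. For $\eta$ small we may therefore assume that $B$, $|F|-1$, $|a_1|-1$, $a'$ and the $x_e$ are as small as we like.

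Take an edge of length $\lambda$ and unit tangent $\mathbf t$, whose chord has length $l$ and direction $\mathbf t_0$. Then
\begin{equation}\label{tilt}
\int_0^\lambda|\mathbf t-\mathbf t_0|^2=2(\lambda-l)\,.
\end{equation}
If $y$ is the distance from the line of the chord, as a function of arc length, then
\[
|x_e|\le\int_0^\lambda y=\int_0^\lambda y'(t)\Big(\frac\lambda2-t\Big)dt\le\Big(\frac{\lambda^3(\lambda-l)}6\Big)^{1/2}\,.
\]
Since $s^3<1/4$, this gives $(|F|-|\Pi|)^2\le B/4$. Since $p<2$, we then have
\[
p\big(\sqrt{|\Pi|}-1\big)^2\le\tfrac12(|\Pi|-1)^2\le\tfrac14B+(|F|-1)^2\,.
\]
By \eqref{identity},
\[
D\ge\tfrac34B+\big||F|-1\big|+P(\Pi)-2p\sqrt{|\Pi|}\,.
\]
Rotate so that $a_1>0$. The quadratic form in Lemma \ref{lemma expansion} is positive definite, which together with \eqref{area} proves \eqref{coercive}. It is also at least $p|a_5|^2$, which proves \eqref{sharp}. The last claim follows from \eqref{coercive} and \eqref{tilt}.
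\end{proof}

We fix $\eta\in(0,1)$ as a sufficiently small absolute constant.

\section{Proof of the lower bound, part one}\label{section one}

In this section and the next, $\E$ is a tiling, $\Gamma=\pa\E$, and $\delta=P(\E)-pN$. Here we define the number $n$ and construct the strain field.

\subsection{Erasing edges}
For a subgraph $\Gamma'\subset\Gamma$, call the components of $T\setminus\Gamma'$ its {\bf regions}, and set $\Val(\Gamma')=\sum_R\min\{1,|R|\}$, summed over the regions. Thus $\Val(\Gamma)=N$. We fix a subgraph $\Gamma'$ that minimizes
\[
\tfrac23\,\HH(\Gamma')-p\Val(\Gamma')\,,
\]
and let $m=\HH(\Gamma\setminus\Gamma')$. Comparison with $\Gamma$ gives
\begin{equation}\label{pruning}
p\,\big(N-\Val(\Gamma')\big)\le\tfrac23m\,,\qquad\HH(\Gamma')-p\Val(\Gamma')\le\delta-\tfrac13m\,.
\end{equation}

We disregard the vertices of $\Gamma'$ of degree two. By minimality, every edge of $\Gamma'$ separates two distinct regions, and its length is at most $\frac32p\min\{1,|R|\}$ for each of them. Since $\frac32p<2\sqrt\pi$ and $\sys(T)$ is large, the isoperimetric inequality shows that no edge is a closed curve. All vertices have degree at least three.

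A {\bf face} of a connected component $G$ of $\Gamma'$ is a component of $T\setminus G$ that is an open disk. Let $\F$ be the set of the faces of all the components. The boundary of a face $F$ lifts to a curvilinear $k_F$-gon in the plane, with $k_F\ge2$ and oriented area $|F|$. From
\[
2\sqrt{\pi|F|}\le L(F)\le\tfrac32p\,k_F|F|
\]
we get $|F|\ge1/k_F^2$. So Theorem A applies to every face. We call $F$ {\bf good} if $D(F)\le\eta$, in which case Lemma \ref{lemma good} applies, and {\bf bad} otherwise.

A good face contains no other component of $\Gamma'$. Indeed, such a component would enclose an area $a\le1.1$. Erasing it together with its interior would save a length of at least $2\sqrt{\pi a}>\frac32pa$, and would decrease $\Val$ by at most $a$. The good faces are therefore regions, and are mutually disjoint.

Let $L_0=2\HH(\Gamma')-\sum_\F L(F)$ be the total length of those sides of edges that do not bound a face. Let $v_0$ be the sum of $\deg(v)-3$ over the vertices of $\Gamma'$. We define
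\begin{equation}\label{def n}
n=2+m+L_0+v_0+\sum_{F\in\F}\min\big\{D(F),D(F)^{3/2}\big\}\,.
\end{equation}
As $n\ge2$, any polynomial bound in $n$ can be written as $n^C$.

\begin{lemma}\label{lemma sum}
We have
\begin{equation}\label{sum}
\delta+p\ge\frac12\sum_{F\in\F}D(F)+c_1v_0+\frac{L_0}6+\frac m3\,.
\end{equation}
In particular $n\le C(\delta+2)$. The number and the total perimeter of the bad faces are at most $Cn$.
\end{lemma}

\begin{proof}
Consider a component of $\Gamma'$ with $V$ vertices, $E$ edges and $J$ faces. The components of its complement that are not disks have non-positive Euler characteristic, so $J\ge E-V$. Hence $\sum(k_F-6)\le6V-4E$ over its faces, and $\sum_\F(k_F-6)\le-2v_0$.

An edge of length $\lambda$ satisfies Dido's inequality $\lambda\ge\sqrt{2\pi|x_e|}$, so that $|[x_e]|\le\lambda/(2\sqrt\pi)$. The terms $[x_e]$ cancel along edges that bound two faces. Their sum over all faces is thus at most $L_0/(2\sqrt\pi)$.

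Each face contains exactly one region adjacent to its boundary. Let $R$ be a region that does not arise in this way. If all the components adjacent to $R$ are contractible in $T$, then $R$ contains loops in two independent homology classes, and there is at most one such region. Otherwise $R$ is bordered by a non-contractible closed walk, which contributes at least $\sys(T)$ to $L_0$. Therefore
\begin{equation}\label{val}
\Val(\Gamma')\le\sum_\F\min\{1,|F|\}+1+\frac{L_0}{\sys(T)}\,.
\end{equation}
Adding up the deficits, we find
\[
2\HH(\Gamma')-2p\Val(\Gamma')\ge\sum_\F D(F)+2c_1v_0+\Big(1-\frac p{2\sqrt\pi}-\frac{2p}{\sys(T)}\Big)L_0-2p\,.
\]
The coefficient of $L_0$ exceeds $1/3$, and \eqref{sum} follows from \eqref{pruning}. Finally, Dido's inequality gives $D(F)\ge L(F)/3-C$, so that $1+L(F)\le C\min\{D(F),D(F)^{3/2}\}$ for bad faces.
\end{proof}

\subsection{Faces and chambers}
For a good face let $m_F=\HH(\Gamma\cap F)$; these numbers add up to at most $m$. We call $F$ {\bf clean} if it is good and $m_F\le\eta$.

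\begin{lemma}\label{lemma clean}
Every clean face $F$ contains a cell $K_F$ of $\E$ such that the other cells contained in $F$ have total perimeter at most $C(D(F)+m_F)$. Moreover,
\begin{equation}\label{counts}
\#\big\{h:\dhex(\E(h))>\e\big\}\le C_\e\,n\,,\qquad\big|\#\{\mbox{good faces}\}-N\big|\le Cn\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $o$ be the center of $H_F$. Some circle around $o$, of radius between $1/10$ and $1/5$, misses $\Gamma$. Let $K_F$ be the cell that contains it.

Call a point of $\pa F$ tilted if $|\mathbf t-\mathbf t_0|>1/10$ there. By \eqref{tilt} the tilted points have length at most $CD(F)$. At the other points the polar angle around $o$ increases at a rate between $1/C$ and $C$. Let $\Theta$ be the set of directions of the rays from $o$ that meet a tilted point, or that meet $\Gamma\cap F$ outside the circle. Then $|\Theta|\le C(D(F)+m_F)$.

The curve $\pa F$ winds once around $o$. So almost every ray with direction outside $\Theta$ crosses $\pa F$ exactly once, and reaches it through $K_F$. Also, the signed variation of the polar angle along the part of $\pa F$ lying over $\Theta$ equals $|\Theta|$, so this part has length at most $C(D(F)+m_F)$. This proves the first claim.

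By the isoperimetric inequality, $|F\setminus K_F|\le C(D(F)+m_F)^2$. Thus $|K_F|>1/2$, and distinct clean faces determine distinct chambers. By Lemma \ref{lemma good}, the chamber containing $K_F$ has $\dhex\le C(D(F)+m_F)^{1/2}$. By \eqref{pruning} and \eqref{val} there are at least $N-Cn$ faces. For each $\e'\in(0,\eta]$, all but $C(\e')\,n$ of them are good with $D(F)+m_F\le\e'$. Both estimates in \eqref{counts} follow.
\end{proof}

In view of \eqref{counts}, Theorem \ref{thm lower} reduces to the inequality
\begin{equation}\label{goal}
\delta\ge\Phi(T)+\frac nC-C\,.
\end{equation}
If $\delta>\log N$, this follows from Lemma \ref{lemma Phi}(i) and $n\le C(\delta+2)$, because $\gamma<1/2$. From now on we assume that
\begin{equation}\label{low}
\delta\le\log N\,,\qquad\mbox{so that}\quad n\le C\log N\,.
\end{equation}
Every fixed power of $n$ is then much smaller than $\sys(T)$.

Since $L_0<\sys(T)$, each component of $\Gamma'$ either cuts $T$ into disks or is contractible in $T$. The contractible ones enclose a total area of at most $L_0^2\le n^2$. As $\Val(\Gamma')\ge N-Cn$, there is a component $G$ of the first kind. It is unique, because two such graphs would intersect. By \eqref{counts}, $G$ has $N+O(n^2)$ good faces.

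\subsection{The strain field}

\begin{proposition}\label{prop strain}
Assume \eqref{low}. After a rotation of $\Lambda$, there are at most $n^C$ disjoint closed disks $B_i$, with centers $x_i$ and radii between $1$ and $n^C$, and a $1$-form $\beta=f\,dz+g\,d\bar z$ on $T$, with the following properties.
\begin{enumerate}
\item[(a)] Both $\beta$ and $\mu=d\beta$ are bounded by $C$. Outside the disks, $\beta$ is closed and its periods lie in $\LL$. In particular $b_i=\int_{B_i}\mu\in\LL$ and $\sum_ib_i=0$.
\item[(b)] $\|f-1\|_{L^3}+\|g\|_{L^3}\le n^C$ and $\|g\|_{L^2}^2\le C\log N+n^C$.
\item[(c)] $\big|\int_T\det\beta-N\big|\le n^C$, and $\big|\int_T\sigma\,(\det\beta-1)\big|\le n^C\|\sigma\|_*$ for every smooth $\sigma$.
\item[(d)] For every smooth $\sigma:T\to\CC$ with $\|\sigma\|_*\le1$,
\[
\delta\ge\frac nC+\Re\int_T\sigma g-\frac1{2p}\int_T|\sigma|^2-n^C\|\sigma\|_*-C\,.
\]
\end{enumerate}
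\end{proposition}

\begin{proof}
{\it Step one: local charts.} Let $Z$ be the union of the closures of the bad faces of $G$ and of the vertices of $G$ of degree larger than three. It is covered by $n^C$ unit disks. Let $Z_t$ denote its open $t$-neighborhood.

The chord hexagons $\Pi_F$ of the good faces of $G$ are convex and almost regular, and they tile $T\setminus Z_3$. Indeed, $1_F-1_{\Pi_F}$ is the sum of the winding numbers of the six loops formed by an edge and its chord, and these cancel along edges between two good faces. Outside $Z_3$ the hexagons meet side to side, three at each vertex.

Consequently, on simply connected subsets of $T\setminus Z_3$, there is an orientation-preserving local homeomorphism $w$ into $\CC$ that sends each $\Pi_F$ to a hexagon of the honeycomb. We take $w$ affine on the six triangles spanned by the sides of $\Pi_F$ and by the mean of its vertices, which is sent to the center. The map $w$ is unique up to the symmetries $z\mapsto\zeta^jz+b$ with $b\in\LL$.

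By \eqref{coercive}, $dw$ is within $C\sqrt{D(F)}$ of a rotation on $\Pi_F$. If the vertices are labelled according to $w$, then
\begin{equation}\label{mean g}
\int_{\Pi_F}\bar\pa w=-\frac1{2i}\oint_{\pa\Pi_F}z\,dw=-\frac{\sqrt3\,s}4\sum_jz_j\zeta^j=-a_5\,.
\end{equation}
Let $u(x)$ be the maximum of $\sqrt{D(F)}$ over the good faces of $G$ that meet $B(x,3)$, or zero if there are none. Then
\[
u\le\sqrt\eta\,,\qquad\int_Tu^3\le Cn\,,\qquad\int_Tu^2\le C\log N\,.
\]
The tangential derivative of $w$ is continuous across the sides. So for $x\notin Z_5$, the differential $dw$ is within $Cu(x)$ of a single rotation on $B(x,1)$.

\medskip

{\it Step two: the rotational part of the monodromy.} Outside $Z_5$ write $d(\chi*w)=f_1\,dz+g_1\,d\bar z$. Then
\[
\big||f_1|-1\big|+|g_1|+|\nabla f_1|\le Cu\,.
\]
The functions $\nu=g_1/f_1$ and $\log|f_1|$, and the closed real form $\alpha=\Im(df_1/f_1)$, do not depend on the choice of $w$. Continuation along a loop multiplies $dw$ by $\exp(i\oint\alpha)$, and $\oint\alpha\in\frac\pi3\ZZ$.

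From $\bar\pa f_1=\pa(\nu f_1)$ we find that the coefficient of $d\bar z$ in $i\alpha$ equals
\[
\pa\nu-\bar\pa\log|f_1|+\nu\,\frac{\pa f_1}{f_1}\,,
\]
and the last term is $O(u^2)$. Let $\chi_0$ be a cut-off function equal to $0$ on $Z_6$ and to $1$ outside $Z_7$. An integration by parts gives, for every smooth $1$-form $\xi$,
\begin{equation}\label{alpha}
\Big|\int_T\chi_0\,\alpha\wedge\xi\Big|\le C\int_T\big(u|\nabla\xi|+u^2|\xi|\big)+n^C\|\xi\|_{L^\infty}\,.
\end{equation}

Let $t\ge30$. The set $Z_t$ has at most $n^C$ components and area at most $n^Ct^2$. For a component $U$, let $\psi_U$ be the mollification at scale $t/4$ of the indicator of $U\cap Z_{t/2}$. It is supported in $U$ and equals $1$ on $U\cap Z_7$. We apply \eqref{alpha} with $\xi=d\psi_U$, and obtain from H\"older's inequality
\[
\sum_U\Big|\int_Ud(\chi_0\alpha)\Big|\le n^C\,t^{-1/3}\,.
\]
We fix $t$ as a power of $n$ so large that the right-hand side is less than $1$.

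Cover $Z_t$ by $n^C$ disks of radius $t+1$. Whenever two disks are within distance $4$ of each other, replace them by the smallest disk containing both. We end with disks $B_i'$ of radius at most $n^C$, at mutual distance larger than $4$. Each $U$ lies in one of them, so $|\oint_{\pa B_i'}\alpha|<1<\pi/3$. These periods therefore vanish.

On the collar of width one around $B_i'$, the form $\alpha$ then has a primitive bounded by $n^C$. Cutting off these primitives, we get a closed form $\tilde\alpha$ on $T$. It is bounded by $n^C$, and equals $\alpha$ outside the disks $B_i$ obtained by adding the collars to the $B_i'$. By \eqref{alpha} with constant $\xi$, the mean of $\tilde\alpha$ is at most $(\log N)^C/N$. So its periods along a reduced basis of $\Lambda$ are at most $(\log N)^C/\sqrt N$. They lie in $\frac\pi3\ZZ$, and hence they vanish too.

We have shown that $dw$ has a single-valued branch outside the $B_i'$. Its periods lie in $\LL$. We define $\beta=\chi_1\,dw$, where the cut-off function $\chi_1$ is $0$ on the $B_i'$ and $1$ outside the $B_i$. Then (a) holds.

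\medskip

{\it Step three: proof of {\rm (b)} and {\rm (c)}.} Outside the disks, $||f|-1|+|g|\le Cu$. This gives the bounds on $g$, and $\||f|-1\|_{L^3}\le n^C$. Let $f_0$ be the mean of $f$. By \eqref{forms}, $\bar\pa f=\pa g+\mu/(2i)$, so the Calder\'on--Zygmund and Sobolev inequalities give
\[
\|f-f_0\|_{L^3}\le C\big(\|g\|_{L^3}+\|\mu\|_{L^{6/5}}\big)\le n^C\,.
\]
Hence $N^{1/3}||f_0|-1|\le n^C$. We rotate $\Lambda$ so that $f_0>0$, which does not change $\Phi(T)$, and (b) follows.

Let $\F'$ be the set of the faces of $G$ at distance larger than $1$ from the disks. They are good, and $|\#\F'-N|\le n^C$. Both the faces in $\F'$ and their chord hexagons cover $T$, without overlap, up to an area $n^C$. Since $\int_{\Pi_F}\det\beta=1$ for $F\in\F'$, the first claim in (c) follows.

Let $\sigma_F$ be the value of $\sigma$ at the center of $H_F$. The functions $1_{\Pi_F}\det\beta$ and $1_F$ differ by $C\sqrt{D(F)}$ in $L^1$, while by \eqref{coercive} their integrals differ only by $CD(F)$. So
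\[
\Big|\int_{\Pi_F}\sigma\det\beta-\int_F\sigma\Big|\le CD(F)\,|\sigma_F|+C\sqrt{D(F)}\,\inf_{\Pi_F}(\nabla\sigma)^\sharp\,.
\]
We sum over $\F'$, use H\"older's inequality and $\sum_{\F'}D(F)^{3/2}\le n$, and obtain the second claim.

\medskip

{\it Step four: proof of {\rm (d)}.} For a good face with deficit $D$, and every $y\ge0$,
\begin{equation}\label{legendre}
y\,|a_5|\le\frac D2-\frac{D^{3/2}}4+\frac{y^2}{2p}+Cy^3\,.
\end{equation}
Indeed, if $y|a_5|\le D/4$ this is clear. Otherwise $\sqrt D\le Cy$ by \eqref{coercive}, and \eqref{legendre} follows from $y|a_5|\le\frac p2|a_5|^2+\frac{y^2}{2p}$ and \eqref{sharp}.

By \eqref{mean g}, by $|\Pi_F|=1+O(\sqrt{D(F)})$, and by H\"older's inequality as in step three,
\[
\Re\int_T\sigma g\le\sum_{\F'}|\sigma_F||a_5(F)|+n^C\|\sigma\|_*\,,\qquad\sum_{\F'}|\sigma_F|^2\le\int_T|\sigma|^2+n^C\|\sigma\|_*\,.
\]
Also $\sum_{\F'}|\sigma_F|^3\le C$. Using \eqref{legendre} with $y=|\sigma_F|$, we get
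\[
\frac12\sum_\F D(F)\ge\frac14\sum_\F\min\big\{D(F),D(F)^{3/2}\big\}+\Re\int_T\sigma g-\frac1{2p}\int_T|\sigma|^2-n^C\|\sigma\|_*-C\,.
\]
Together with \eqref{sum} and \eqref{def n}, this is (d).
\end{proof}

\section{Proof of the lower bound, part two}\label{section two}

\begin{proof}[Proof of Theorem \ref{thm lower}]
We prove \eqref{goal} under the assumption \eqref{low}. We keep the notation of Proposition \ref{prop strain}, and let $g_0$ be the mean of $g$.

\medskip

{\it Step one: merging the dislocations.} Start from the atomic measure $\sum_ib_i\delta_{x_i}$, and repeat the following operation, which we call a {\bf merger}. Choose two nonzero atoms at minimal distance, move one onto the other, and add their weights. As the total weight is zero, the process ends with the zero measure after $J\le n^C$ mergers. Before that, there are always at least two atoms. All weights lie in $\LL$ and are bounded by $n^C$. No new positions are created, so the distances travelled satisfy $d_1\le\dots\le d_J$. We set $d=d_J$, or $d=0$ if $J=0$.

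We claim that there is an admissible $A$ with
\begin{equation}\label{A found}
1+|q(A)|+N|A_--g_0|\le n^C(1+d)\,.
\end{equation}
On each $B_i$ the function $\mu-b_i\chi(\cdot-x_i)$ has zero integral. It is thus the differential of a form supported in $B_i$ and bounded by $n^C$. To these forms we add $b\,\tau_{x,v}$, see \eqref{tube}, for each merger that moves a weight $b$ from $x$ to $x+v$ along a shortest segment. The sum $\beta'$ satisfies $d\beta'=\mu$ and $|\beta'|\le n^C$, and it vanishes outside a set of area $n^C(1+d)$.

The form $\beta-\beta'$ is closed. Its periods, computed on loops that avoid the disks, lie in $\LL$. So it is the sum of a constant admissible map $A$ and of the differential of a Lipschitz function on $T$. It follows that $A$ is its mean, and that $\int_T\det(\beta-\beta')=N\det A$. Now \eqref{A found} follows from Proposition \ref{prop strain}(c).

Let $t$ be the right-hand side of \eqref{A found}, and let $W'=\frac p2N|g_0|^2+2\gamma\log t$. If $W'\le\Phi(T)$, then Lemma \ref{lemma Phi}(ii) gives $W(A)\le W'+C$. In all cases $W'\ge\Phi(T)-C$, that is,
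\begin{equation}\label{arith}
\frac p2N|g_0|^2+2\gamma\log(1+d)\ge\Phi(T)-C\log n\,.
\end{equation}

\medskip

{\it Step two: the stress field.} Fix a real radial function $\kappa\in C^\infty_c(B(0,1))$, normalized by
\[
\int_0^\infty t^3\,|\hat\kappa(t)|^2\,dt=1\,,\qquad\mbox{where}\quad\hat\kappa(\xi)=\int\kappa(x)\,e^{-ix\cdot\xi}\,dx\,.
\]
By Plancherel's theorem, $\int|\nabla\kappa|^2=1/(2\pi)$. Let $\kappa_t=t^{-2}\kappa(\cdot/t)$ and $R=\sys(T)/5$, and let $\rho$ be a large power of $n$. We set
\[
\omega=-\Im\pa\mu\,,\qquad\varphi=8p\int_\rho^Rt^4\,\kappa_t*\kappa_t*\omega\,\frac{dt}t\,,\qquad\sigma=p\,\bar g_0+\pa^2\varphi\,.
\]
The kernel $\nabla^j(\kappa_t*\kappa_t)$ is bounded by $Ct^{-2-j}$ and supported in $B(0,2t)$, and $\|\mu\|_{L^1}\le n^C$. Hence $\|\nabla^2\varphi\|_*\le n^C\rho^{-1/3}$. By Proposition \ref{prop strain}(b) and \eqref{low}, $\|g_0\|_*=N^{1/3}|g_0|\le N^{-1/7}$. So for $\rho$ large enough the error $n^C\|\sigma\|_*$ in Proposition \ref{prop strain}(d) is at most $1$.

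Since $\int\pa^2\varphi=0$ and $\int|\pa^2\varphi|^2=\frac1{16}\int(\Delta\varphi)^2$, we obtain
\begin{equation}\label{dual}
\delta\ge\frac nC+\frac p2N|g_0|^2+\Re\int_Tg\,\pa^2\varphi-\frac1{32p}\int_T(\Delta\varphi)^2-C\,.
\end{equation}
Testing $\mu=2i(\bar\pa f-\pa g)$ with $\pa\varphi$ gives
\[
\Re\int_Tg\,\pa^2\varphi=\frac12\langle\omega,\varphi\rangle+\frac14\int_T(\Re f-1)\,\Delta\varphi\,.
\]
Here $2(\Re f-1)=(\det\beta-1)+|g|^2-|f-1|^2$. By Proposition \ref{prop strain}(b) and (c), the last integral is at most $n^C\|\nabla^2\varphi\|_*$ in absolute value. This is again at most $1$ for $\rho$ large enough.

The Fourier multiplier that maps $\omega$ to $\varphi$ takes values between $0$ and $8p\,|\xi|^{-4}$. Hence $\int(\Delta\varphi)^2\le8p\,\langle\omega,\varphi\rangle$, and \eqref{dual} gives
\begin{equation}\label{scales}
\delta\ge\frac nC+\frac p2N|g_0|^2+\int_\rho^RE_t\,\frac{dt}t-C\,,\qquad E_t=2p\,t^4\int_T|\kappa_t*\omega|^2\,.
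\end{equation}

\medskip

{\it Step three: the energy at scale $t$.} If $\mu$ were a single atom of weight $b\in\LL\setminus\{0\}$, then $\kappa_t*\omega$ would be a translate of $-\Im(b\,\pa\kappa_t)$, and $E_t$ would be equal to
\begin{equation}\label{single}
2p\,\frac{|b|^2}8\int|\nabla\kappa|^2=\frac{p\,|b|^2}{8\pi}\ge\gamma\,.
\end{equation}

For $0<t<d/4$, consider the atoms left after all the mergers with $d_j\le4t$, and let $M(t)\ge2$ be their number. Their mutual distances exceed $4t$. The measure $\mu$ is the sum of these atoms, of one dipole of length $d_j$ for each of these mergers, and of the measures $\mu1_{B_i}-b_i\delta_{x_i}$.

Call a merger {\it active} at scale $t$ if $t/\rho<d_j\le4t$, and let $J(t)$ be the number of active mergers. Call an atom {\it isolated} if no endpoint of an active merger lies within distance $2t$ of it. There are at least $M(t)-2J(t)$ isolated atoms.

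Now let $t\in[\rho,R]$, and restrict the integral defining $E_t$ to the disks of radius $t$ around the isolated atoms. These disks are disjoint. On each of them, neither the other atoms nor the active dipoles contribute. The remaining terms have zero total weight, and are estimated with one more derivative of $\kappa_t$. By \eqref{single} and the triangle inequality in $L^2$,
\begin{equation}\label{isolated}
\sqrt{E_t}\ge\Big(\sum_{\rm isolated}\frac{p\,|b|^2}{8\pi}\Big)^{1/2}-e(t)\,,\qquad e(t)=\frac{n^C}t\Big(1+\sum_{d_j\le t/\rho}d_j\Big)\,.
\end{equation}
For $\rho$ large enough, $\int_\rho^\infty e(t)\,dt/t\le n^C(1+J)/\rho\le1$. This is the last requirement on $\rho$, which is now a fixed power of $n$.

Suppose that there are fewer than two isolated atoms at some scale $t<d/4$. Then $J(t)\ge1$ and $M(t)\le2J(t)+1\le3J(t)$. Each merger removes at least one atom, so
\[
M\Big(\frac t{4\rho}\Big)\ge M(t)+J(t)\ge\frac43\,M(t)\,.
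\]
On the other hand, $M$ is non-increasing, with values between $2$ and $n^C$. Therefore, by telescoping,
\[
\int_0^{d/4}\log\frac{M(t/(4\rho))}{M(t)}\,\frac{dt}t\le\log(4\rho)\,\log(n^C)\le C\log^2n\,.
\]
So the scales $t<d/4$ with fewer than two isolated atoms have measure at most $C\log^2n$ with respect to $dt/t$. At the other scales between $\rho$ and $\min\{R,d/4\}$, \eqref{isolated} gives $E_t\ge2\gamma-Ce(t)$. Since $d\le CR$, we conclude that
\begin{equation}\label{log bound}
\int_\rho^RE_t\,\frac{dt}t\ge2\gamma\log(1+d)-C\log^2n\,.
\end{equation}

\medskip

{\it Conclusion.} By \eqref{scales}, \eqref{log bound} and \eqref{arith},
\[
\delta\ge\Phi(T)+\frac nC-C\log^2n\,.
\]
This implies \eqref{goal}, and thus the theorem.
\end{proof}

\section{Proof of the upper bound}\label{section upper}

\begin{proof}[Proof of Theorem \ref{thm upper}]
Let $A$ be admissible with $W(A)=\Phi(T)$, and let $q=q(A)$. By Lemma \ref{lemma Phi}(i), $|q|\le C\sqrt N$ and $N|A_-|^2\le C\log N$. After a rotation of $\Lambda$ we have $A_+>0$, and then $|A-I|\le C\sqrt{(\log N)/N}$.

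\medskip

{\it Step one: a pair of dislocations.} Fix $b\in\LL$ with $|b|=2/p$. For $v\in\CC$ let
\[
A'z=Az+\frac{v\times z}N\,b\,,\qquad\mbox{so that}\qquad N\det A'=N-q+v\times(\adj A)\,b\,.
\]
We choose $v$ with $|v|\le C|q|$ and $\det A'=1$. By Lemma \ref{lemma Phi}(ii), $N|A'_-|^2\le N|A_-|^2+C$.

In polar coordinates $z=re^{i\vartheta}$, consider the form
\[
K_0=\frac1\pi\,\Re(\bar b\,e^{i\vartheta})\,e^{i\vartheta}\,d\vartheta\,.
\]
It satisfies $dK_0=b\,\delta_0$ and $\tr K_0=\det K_0=0$. Its coefficient of $d\bar z$ has modulus $|\Re(\bar be^{i\vartheta})|/(2\pi r)$.

There is a traceless form $K$ on $T$, with zero mean and with $dK=b\,(\delta_0-1/N)$, such that
\[
|\nabla^jK|\le C_j\dist(\cdot,0)^{-1-j}\,,\qquad K=K_0+O(N^{-1/2})\quad\mbox{on }B(0,\sys(T)/5)\,.
\]
Indeed, work on the rescaled torus $T/\sqrt N$, and multiply $K_0$ by a radial cut-off function. Add a smooth form of zero mean to correct the differential, then a smooth exact form to correct the trace, and scale back. We set
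\[
\beta_1=\chi*\big(K-K(\cdot-v)\big)\,,\qquad\beta_0=A'+\beta_1\,.
\]
By the properties of \eqref{tube}, $\beta_0-b\,\tau_{0,v}$ is closed and has mean $A$. So outside the unit disks around $0$ and $v$, the form $\beta_0$ is closed and has periods in $\LL$.

Let $\ell=1+\dist(0,v)\le C(1+|q|)$, and from now on let $r=1+\dist(\cdot,\{0,v\})$, with distances taken in $T$. Then
\[
|\nabla^j\beta_1|\le C_j\,r^{-1-j}\,,\qquad|\beta_1|\le C\ell\,r^{-2}\,.
\]
Where $3\le r\le\ell/C$, we also have $\beta_1=\pm K_0+O(r^{-2}+\ell^{-1})$, with $K_0$ centered at the nearer of the two points. These bounds give
\[
\Big|\int_T\det\beta_1\Big|\le C\,,\qquad\frac p2\int_T|(\beta_1)_-|^2\le2\cdot\frac p2\cdot\frac{|b|^2}{4\pi}\log\ell+C=2\gamma\log\ell+C\,.
\]
Since $\beta_1$ has zero mean, it follows that
\begin{equation}\label{beta0}
\frac p2\int_T|(\beta_0)_-|^2\le\Phi(T)+C\,,\qquad\Big|\int_T(\det\beta_0-1)\Big|\le C\,,\qquad\|\beta_0-I\|_*\le C\,.
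\end{equation}

\medskip

{\it Step two: correcting the determinant.} Since $\tr\beta_1=0$ and $\det A'=1$,
\[
\det\beta_0-1=\tr\big((\adj A'-I)\beta_1\big)+\det\beta_1\,.
\]
Hence the function $h=\det\beta_0-1-\chi\int_T(\det\beta_0-1)$ has zero mean and satisfies $\|\nabla^jh\|_{L^{3/2}}\le C_j$ for all $j$. Let $Y=-\nabla\Delta^{-1}h$. The Calder\'on--Zygmund inequality, and the Sobolev inequalities on $T$ and on disks of fixed size, give
\[
\|Y^\sharp\|_{L^6}+\|(\nabla Y)^\sharp\|_{L^{3/2}}+\|(\nabla^2Y)^\sharp\|_{L^{3/2}}\le C\,.
\]
We define $\beta=\beta_0+dY=f\,dz+g\,d\bar z$. Outside the two unit disks, Piola's identity gives
\[
\det\beta=1+\Div V\,,\qquad V=(\adj\beta_0-I)\,Y+\tfrac12(\adj\nabla Y)\,Y\,.
\]
Set $u_1=(\beta-I)^\sharp$, $u_2=(\nabla\beta)^\sharp$ and $u_3=V^\sharp$. By \eqref{beta0} and H\"older's inequality,
\begin{equation}\label{beta}
\frac p2\int_T|g|^2\le\Phi(T)+C\,,\qquad\|u_1\|_{L^3}+\|u_2\|_{L^{3/2}}+\|u_3\|_{L^2}\le C\,.
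\end{equation}

\medskip

{\it Step three: hexagons of unit area.} Fix a small absolute constant $\epsilon$. Let $Z$ be the union of the two unit disks and of the set where $|\beta-I|+|\nabla\beta|+|V|>\epsilon$. By \eqref{beta}, $Z$ is covered by $C$ unit disks.

Outside the two unit disks, $\beta=dw$ for a map $w$ with values in $\CC/\LL$. Near each point $z_0$ with $w(z_0)=0$ and $\dist(z_0,Z)>5$, the map $w$ lifts to a map that is $C^2$-close to $z-z_0$. Let $Q$ be the preimage of $H$ under this lift. The curvilinear hexagons $Q$ do not overlap, they cover $T$ outside the $10$-neighborhood of $Z$, and they meet like the hexagons of the honeycomb. With $\mathbf n$ the outer normal,
\begin{equation}\label{flux}
|Q|+\int_{\pa Q}V\cdot\mathbf n=\int_Q\det\beta=1\,.
\end{equation}

We move the vertex $z$ of $Q$ that corresponds to $s\zeta^j$ to
\[
z'=z+(-1)^j\,\frac s2\,\overline{g(z)}\,.
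\]
The parity of $j$ is the same for the three hexagons at a vertex, so this is consistent. Next we replace each edge $e$, from $z_1$ to $z_2$, by a circular arc $e'$ from $z_1'$ to $z_2'$. We choose $e'$ so that the loop formed by the segment $z_1z_1'$, by $e'$, by the segment $z_2'z_2$, and by $e$ reversed, has oriented area $\int_eV\cdot\mathbf n$. This condition is the same from the two sides of $e$. By \eqref{flux}, each new hexagon $Q'$ has area exactly one.

In the following estimates the $u_i$ are evaluated at $z_0$. The area between $e$ and its chord is $O(u_2)$. The two endpoints move by opposite vectors up to $O(u_2)$, so the quadrilateral $z_1z_1'z_2'z_2$ also has oriented area $O(u_2)$. Hence $x_{e'}=O(u_2+u_3)$, and $B(Q')=O(u_2^2+u_3^2)$. For $\epsilon$ small, the new network is an embedded $C^1$-small perturbation of the old one.

\medskip

{\it Step four: the perimeter.} By Taylor's formula for the inverse of $w$, the chord hexagon of $Q'$ has coefficients
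\begin{gather*}
a_1=1+O(u_1+u_2)\,,\qquad a_2,a_4=O(u_2)\,,\\
a_3=\tfrac12\overline{g(z_0)}+O(u_2)\,,\qquad a_5=-g(z_0)+O(u_1^2+u_2)\,.
\end{gather*}
The rotation that makes $a_1$ positive changes $a'$ by $O(u_1^2+u_2)$. So \eqref{identity} and Lemma \ref{lemma expansion} give
\[
D(Q')\le p\int_Q|g|^2+C\big(u_1^3+u_1u_2+u_2^2+u_3^2\big)\,.
\]
By \eqref{beta}, $\frac12\sum D(Q')\le\Phi(T)+C$. Now $L(Q')=2p+D(Q')-p\sum x_{e'}$, and the terms $x_{e'}$ cancel except along a bounded number of edges near $Z$. There are at most $N$ hexagons, so the new network has length at most $pN+\Phi(T)+C$.

The uncovered part of $T$ has integer area, and lies in a bounded number of disks of bounded radius. We cut it into sets of unit area, not necessarily connected, by segments of bounded total length. This gives the required tiling.
\end{proof}

\section{The structure of isoperimetric tilings}\label{section minimizers}

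\begin{proof}[Proof of Theorem \ref{thm structure}]
Let $\E$ be isoperimetric. By Theorem \ref{thm upper}, $\delta\le\Phi(T)+C$. So \eqref{low} holds, and \eqref{goal} gives
\[
n\le C\,.
\]
We use the notation of Sections \ref{section one} and \ref{section two}. All but $C$ faces of $G$ are clean, every face has perimeter at most $C$, and $\HH(\Gamma\setminus G)\le C$. Hence every cell has perimeter at most $C$, and $\Gamma$ has length at most $C$ in every unit disk. The main point of (i) is to exclude a large number of tiny cells, which $n$ does not detect.

\medskip

{\it Step one: every chamber contains a disk of radius $r_0=1/C$.} The graph $\Gamma$ is connected. Otherwise a component that does not contain $G$ could be translated, together with its interior, until it touches another one. This would produce an isoperimetric tiling that violates the regularity theorem. Since $\Gamma\supset G$, all cells are therefore disks.

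Call {\it principal} the cells $K_F$ of the clean faces $F$ of $G$. By Lemma \ref{lemma clean} and the isoperimetric inequality,
\begin{equation}\label{small cells}
\sum_{K\ {\rm not\ principal}}|K|^{3/4}\le C+C\sum_{F\ {\rm clean}}\big(D(F)+m_F\big)^{3/2}\le C\,.
\end{equation}
So every chamber has a cell of area at least $1/C$, whether or not it has a principal one. The inradius of a simply connected plane domain is at least the ratio of its area to its perimeter; see \cite{osserman}. The claim follows.

\medskip

{\it Step two: a uniform volume-fixing variation.} Take disks of radius $r_0$ in two chambers $\E(i)$ and $\E(j)$. Let $\phi_i$ and $\phi_j$ be rescalings of $\chi$, with unit integral, supported in the concentric disks of radius $r_0/2$. Let $X=\nabla\Delta^{-1}(\phi_i-\phi_j)$, and let $\Psi_t$ be its flow. If $r$ is one plus the distance from the two centers, then $|\nabla^lX|\le Cr^{-1-l}$ for $l\le2$.

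For $0\le t\le1/C$, the map $\Psi_t$ increases the area of $\E(i)$ by $t$, decreases that of $\E(j)$ by $t$, and preserves the other areas. Moreover
\[
\HH(\Psi_t(\Gamma))\le\HH(\Gamma)+t\int_\Gamma\mathbf t\cdot(\nabla X)\mathbf t+Ct^2\int_\Gamma r^{-4}\,,
\]
and the last integral is bounded. On the boundary of a regular hexagon of unit area, $\int\mathbf t\otimes\mathbf t=p\,I$. By \eqref{coercive} and \eqref{tilt}, a good face $F$ thus satisfies
\[
\int_{\pa F}\mathbf t\cdot(\nabla X)\mathbf t=p\Div X+O\big(r^{-3}+r^{-2}\sqrt{D(F)}\big)\,,
\]
with the right-hand side evaluated at the center of $H_F$. By H\"older's inequality and $n\le C$, the sum of these terms is bounded. Only a bounded length of $\Gamma$ fails to separate two good faces of $G$. We conclude that
\[
\HH(\Psi_t(\Gamma))\le\HH(\Gamma)+Ct\,.
\]

Now let $K$ be a cell of $\E(i)$ with area $a\le1/C$, so small that $K$ does not contain the disk chosen in $\E(i)$. Suppose that $K$ shares a boundary of length $\lambda$ with a cell of $\E(j)$; then $j\ne i$ by minimality. We erase this common boundary, assign $K$ to $\E(j)$, and apply $\Psi_a$. This gives a tiling of perimeter at most $P(\E)+Ca-\lambda/2$. Hence
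\begin{equation}\label{short}
\lambda\le C\,|K|\,.
\end{equation}

\medskip

{\it Step three: counting the cells.} The adjacency graph of the non-principal cells is a simple graph on the torus, so its average degree is at most six. Each non-principal cell has bounded diameter, and so has at most $C$ principal neighbors. Thus at least half of the non-principal cells have at most $C$ neighbors in all.

For such a cell, either $|K|\ge1/C$, or \eqref{short} gives $2\sqrt{\pi|K|}\le C|K|$, and again $|K|\ge1/C$. By \eqref{small cells} there are at most $C$ non-principal cells.

Since no chamber has two principal cells, all but $C$ chambers are connected. Also, all but $C$ faces of $G$ are clean and contain only their principal cell. Such a face coincides with that cell, because no edge of $\Gamma$ has the same cell on both sides. If this holds for a face and for its six neighbors, then that cell has exactly six edges in $\Gamma$. So, apart from at most $C$ {\it exceptional} cells, every cell is a good face of $G$, is a whole chamber, and has six edges.

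\medskip

{\it Step four: the dislocations.} If $J\ge1$, the last merger of Section \ref{section two} involves two opposite weights $\pm b$. We define $d'=d$ if $|b|>2/p$. Otherwise we define $d'=d_{J-1}$, with $d'=0$ if $J\le1$. For $t<d'/4$, either $M(t)\ge3$, or there are two atoms with $|b|^2\ge3\,(2/p)^2$. In both cases the sum of $p|b|^2/(8\pi)$ over all the atoms is at least $3\gamma$.

Since $n\le C$, both $J$ and $\rho$ are bounded. So, outside a set of scales of bounded measure with respect to $dt/t$, no merger is active and all atoms are isolated. By \eqref{scales} and \eqref{isolated},
\[
\Phi(T)+C\ge\delta\ge\frac p2N|g_0|^2+2\gamma\log(1+d)+\gamma\log(1+d')-C\,.
\]
Comparing with \eqref{arith}, we get $d'\le C$. Moreover Lemma \ref{lemma Phi}(ii) applies to the map $A$ of \eqref{A found}, and gives
\[
\frac p2N|A_-|^2+2\gamma\log(1+d)\le\Phi(T)+C\le W(A)+C\,.
\]
Together with \eqref{A found}, this shows that $1+d$ is comparable to $1+|q(A)|$, and that $W(A)\le\Phi(T)+C$.

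Finally, consider the disks $B_i$, the exceptional cells, and the segments of the mergers with $d_j\le d'$. Cover their $5$-neighborhoods by a bounded number of disks of bounded radius, and combine intersecting disks until they are disjoint. The resulting disks satisfy (i).

Along the boundary of each of them, the chart $w$ copies the chain of cells in the honeycomb, and its monodromy is the translation by the sum of the $b_i$ inside. These sums are not changed by the mergers with $d_j\le d'$. After those mergers, either no atom is left, or there are two atoms with weights of length $2/p$, at distance $d$. This proves (ii). In all cases $|\ell(\E)-d|\le C$, which proves (iii).
\end{proof}

\end{document}
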